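# Provability from Miller's Principle Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Miller's principle says that the probability of $\varphi$, given that the probability of $\varphi$ lies in an interval $I$, itself lies in $I$. Following Halpern, we treat it as an axiom scheme, for closed intervals with rational endpoints, in the propositional logic of nested linear inequalities between the probabilities of one agent. We ask what can be proved from this scheme and the standard finitary axioms of that logic. We show that the set of theorems is undecidable, already for formulas of nesting depth three. It remains so if we keep only the intervals consisting of one point, or if we add any of the S5 axioms for certainty. By contrast, validity in the countable real-valued structures that satisfy the principle is coNP-complete. We also determine what the principle proves about certainty alone. The answer is the modal logic KD together with the axiom that the agent is certain that her certainties are true; neither positive nor negative introspection is provable.

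## 1 Introduction

Once an agent can assign probabilities to statements about her own probabilities, we need to say how the different levels fit together. The best-known proposal is *Miller's principle* [Mil66, Sky80], which can be written
$$w(\varphi \mid w(\varphi)\in I)\in I.$$
Gaifman [Gai86] and Frisch and Haddawy [FrH88] built their models of higher-order probability around versions of it. Halpern [Hal89] observed that, for rational intervals, it becomes an axiom scheme in the logic of linear inequalities of [FHM90, FH94] once the denominator is cleared. In a footnote, he remarked that the resulting axiom system has nonstandard models, and so fails to prove a certain introspection formula.

That remark leaves us with a natural axiom system whose theorems have not been identified. What *does* Miller's principle prove? One might expect a simple answer. The language is propositional, its arithmetic is linear, and there is only one agent. Moreover, the real-valued models of the principle are very simple: we show that validity in them is no harder than validity in propositional logic.

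Our main result is that provability is nevertheless undecidable. In fact, no decidable set of formulas lies between the system that has Miller's principle only for one-point intervals and the system that has the full principle and all the S5 axioms for certainty. Formulas of depth three suffice. If positive introspection for certainty is among the axioms, then depth two suffices.

The proof rests on a difference between two kinds of instances of the principle. Instances for proper intervals are inequalities. We show that a violation of them on a very unlikely set of states can be outweighed by much likelier states with almost the same beliefs. Instances for one-point intervals are equations, and almost the same beliefs are of no help with them. A miscalibration at one state must be cancelled at another state that assigns exactly the same probability to the event in question. We arrange for each cancellation to require a further one, and use the resulting chains to count and to compute.

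Several earlier results bear on ours. Fagin, Halpern, and Megiddo [FHM90] and Fagin and Halpern [FH94] give complete axiomatizations and decision procedures for the underlying logic, without Miller's principle. Samet [Sam97, Sam00] shows that, in type spaces, averaging and conditioning axioms of this kind make the agent certain that she is introspective, without making her introspective. The structural part of our Section 3 is essentially his theorem. The idea that miscalibrations at three states can cancel in pairs comes from an example of Gaifman [Gai86], later analyzed by Gallow [Gal23]; our counting device turns that triangle into an infinite spiral. Our countermodels are finite substitutes for the nonstandard models suggested in [Hal89]. Finally, incomplete modal logics and undecidable finitely axiomatized modal logics have long been known [Tho74, Isa77, CZ97]. The classical examples were designed for the purpose, whereas Miller's principle was proposed as a norm of rationality. As far as we know, its provability problem has not been considered before.

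Section 2 defines the axiom systems. Section 3 deals with validity, and Section 4 with certainty. In Section 5 we show how Miller's principle simulates a machine. Section 6 gives a general method for building countermodels, which we use in Section 7 to prove the main theorem. Section 8 contains two extensions, and Section 9 some open questions.

## 2 Axioms for higher-order probability

We use the language $\mathcal L^P$ of [Hal89]. Its formulas are built from an infinite supply of primitive propositions by Boolean connectives and *weight formulas* $a_1w(\varphi_1)+\dots+a_kw(\varphi_k)\ge b$, where the coefficients are integers and the $\varphi_i$ are arbitrary formulas. Rational coefficients and other comparisons are abbreviations, and $Cert(\varphi)$ stands for $w(\varphi)=1$. The *depth* of a formula is the maximal nesting of $w$ in it. The sublanguage in which all weight formulas have the form $Cert(\varphi)$ is $\mathcal L^C$.

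A *frame* is a finite or countable set $S$ with a probability function $P_s$ on $S$ for each $s\in S$. It is *positive* if $P_s(t)>0$ for all $s,t$. A *structure* is a frame with a truth assignment at each state. At $s$, the term $w(\varphi)$ denotes the $P_s$-probability of the set of states satisfying $\varphi$, which we write $P_s(\varphi)$. A formula is *valid in a structure* if it holds at every state, and *valid in a frame* if it is valid in every structure based on the frame.

The system AX [FHM90, FH94] has the following axioms:

- all instances of propositional tautologies, and of valid Boolean combinations of linear inequalities;
- $w(\varphi)\ge0$ and $w(\mathit{true})=1$;
- $w(\varphi\wedge\psi)+w(\varphi\wedge\neg\psi)=w(\varphi)$.

Its rules are modus ponens and "from $\varphi\equiv\psi$ infer $w(\varphi)=w(\psi)$." In any extension of AX by further axioms, finite additivity is provable, $Cert$ obeys the modal logic KD, and we have the derived rule
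$$\text{from }\ \chi\wedge\varphi\Rightarrow\psi\ \text{ infer }\ Cert(\chi)\Rightarrow w(\varphi)\le w(\psi). \tag{1}$$

For rationals $0\le a\le b\le1$, called the *endpoints*, the instance $\mathbf M(\varphi,a,b)$ of Miller's principle is
$$a\,w(a\le w(\varphi)\le b)\ \le\ w(\varphi\wedge a\le w(\varphi)\le b)\ \le\ b\,w(a\le w(\varphi)\le b).$$
We also consider the following schemes, for $\varphi\in\mathcal L^P$:

**T** $\ Cert(\varphi)\Rightarrow\varphi$

**4** $\ Cert(\varphi)\Rightarrow Cert(Cert(\varphi))$

**5** $\ \neg Cert(\varphi)\Rightarrow Cert(\neg Cert(\varphi))$

**U** $\ Cert(Cert(\varphi)\Rightarrow\varphi)$.

Let $\mathrm{MIL}$ be AX with all instances of $\mathbf M$. Let $\mathrm{MIL}^=$ be AX with only the instances $\mathbf M(\varphi,a,a)$, and let $\mathrm{MIL}^+$ be $\mathrm{MIL}$ with **T**, **4**, and **5**.

To show that a formula is not provable, we use the fact that a proof mentions only finitely many endpoints. A *grid* is a finite set $R$ of rationals in $[0,1]$ that contains $0$ and $1/8$ and is closed under $a\mapsto1-a$. (The number $1/8$ is included for later convenience.) We write $R^\circ=R\setminus\{0,1\}$. A *gap* is an open interval between consecutive points of $R$. A frame is *$R$-Miller* if, for all $s\in S$, all $A\subseteq S$, and all $a\le b$ in $R$, the set $G=\{t:a\le P_t(A)\le b\}$ satisfies
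$$aP_s(G)\le P_s(A\cap G)\le bP_s(G). \tag{2}$$

**Lemma 2.1:** *A formula that has a proof in $\mathrm{MIL}$ with all endpoints in $R$ is valid in every $R$-Miller frame. A formula that has such a proof in $\mathrm{MIL}^+$ is valid in every positive $R$-Miller frame.*

**Proof:** The axioms used are valid, and the rules preserve validity. For **T**, **4**, and **5**, note that in a positive frame $Cert(\varphi)$ says that $\varphi$ holds at all states. ∎

## 3 Validity in Miller structures

A *Miller structure* (or *Miller frame*) is one in which every instance of $\mathbf M$ is valid. Here is a basic example. A *mixture* consists of disjoint sets $K_i$ with probability functions $\mu_i$, and one further state $s_0$. We take $P_t=\mu_i$ for $t\in K_i$, and let $P_{s_0}$ be a convex combination of the $\mu_i$. Every mixture is a Miller frame. Indeed, apart from the null state $s_0$, the set $G$ in (2) is the union of those $K_i$ with $a\le\mu_i(A)\le b$.

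**Theorem 3.1:** *The same formulas are valid in all Miller structures, in all Miller frames, and in all finite mixtures. This set of formulas is coNP-complete.*

**Proof:** Suppose that $\varphi$ holds at a state $s$ of a Miller structure. Fix a formula $\psi$ and put $f(t)=P_t(\psi)$. By shrinking rational intervals to a real number $c$, we get $P_s(\psi\wedge f=c)=cP_s(f=c)$. Summing over the countably many values of $f$ gives
$$P_s(\psi)=\sum_tP_s(t)P_t(\psi). \tag{3}$$
This holds for every state and every formula.

Draw $X$ from $P_s$ and then $Y$ from $P_X$. By (3), $E[f(Y)\mid X]=f(X)$. By (3) for the formulas $w(\psi)\ge a$, the variables $f(X)$ and $f(Y)$ have the same distribution. Hence $E(f(Y)-f(X))^2=0$. So whenever $P_s(t)>0$ and $P_t(t')>0$, the functions $P_t$ and $P_{t'}$ agree on all formulas.

Form a mixture as follows. For each $t$ with $P_s(t)>0$, take a separate copy of the support of $P_t$, with probability function $P_t$, and give it coefficient $P_s(t)$. Give $s_0$ the truth assignment of $s$. By induction on formulas, each copied state satisfies the same formulas as its original, and $s_0$ satisfies the same formulas as $s$.

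Let $\varphi$ have $n$ subformulas. By Carathéodory's theorem, we can reduce each $K_i$ to at most $n+1$ states, and then keep at most $n+1$ of the $K_i$, without changing the probability of any subformula. This proves the first claim.

To test satisfiability, guess such a small mixture and Boolean-consistent truth values for the subformulas at its states. Take the numbers $P_{s_0}(t)>0$, for $t\ne s_0$, as unknowns. After multiplication by $P_{s_0}(K_i)$, the conditions imposed by weight formulas in $K_i$ are linear, as are those at $s_0$. They can be checked in polynomial time by linear programming. Hardness is inherited from propositional logic. ∎

A frame is *uniform* if $P_s(t)>0$ implies $P_t=P_s$. Theorem 7.1 of [Hal89] states that the Miller frames are exactly the uniform ones. One direction needs correction, in line with [Sam00]: the equal mixture of two singletons is a Miller frame and is not uniform. The statement becomes true if **5** is added. For in a Miller frame validating **5**, any two states in the support of $P_s$ give each other positive probability. By the proof above they have the same probability function, and by (3) this function is $P_s$.

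## 4 What Miller's principle proves about certainty

Let KDU be the modal logic KD with the additional scheme **U**, formulated in $\mathcal L^C$. Call a relation $\mathcal K$ *shift-reflexive* if $(s,t)\in\mathcal K$ implies $(t,t)\in\mathcal K$. We use the standard fact that KDU is complete for finite, serial, shift-reflexive Kripke structures. (Its canonical model is serial and shift-reflexive, and the smallest filtration preserves both properties; see [Che80] for these methods.)

**Theorem 4.1:** *A formula of $\mathcal L^C$ is provable in $\mathrm{MIL}$ iff it is provable in $\mathrm{MIL}^=$ iff it is provable in KDU.*

**Proof:** The instance $\mathbf M(\varphi,1,1)$ gives $w(\neg\varphi\wedge Cert(\varphi))=0$, which is **U**. So $\mathrm{MIL}^=$ contains KDU.

Suppose that KDU does not prove $\varphi$. Take a finite, serial, shift-reflexive structure in which $\varphi$ fails, and let $R$ be any grid. Choose $\tau>0$ smaller than the length of every gap. Let $\nu_s$ be the uniform distribution on the successors of $s$. Put $P_s=(1-\tau)\delta_s+\tau\nu_s$ if $s$ is reflexive, and $P_s=\nu_s$ otherwise. The support of $P_s$ is the set of successors of $s$, so $\varphi$ still fails.

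Only reflexive states receive positive probability. For a reflexive $t$, we have $P_t(A)\ge1-\tau$ if $t\in A$, and $P_t(A)\le\tau$ otherwise. In (2), therefore, if $a>0$ then all reflexive members of $G$ are in $A$, and if $b<1$ then none is. Both inequalities follow, so the frame is $R$-Miller. By Lemma 2.1, $\mathrm{MIL}$ does not prove $\varphi$. ∎

Since **4** and **5** can fail in reflexive Kripke structures, $\mathrm{MIL}$ proves neither. Yet **4** is valid in every Miller structure, by (3). Thus $\mathrm{MIL}$ is incomplete for its own structures, even in $\mathcal L^C$. In the full language, as we now show, adding the missing modal axioms does not even yield a decidable system.

## 5 Simulating machines

We first obtain, from a single hypothesis, infinitely many disjoint events that all carry the same imbalance.

Let $p_1,p_2,p_3$ be satisfiable, mutually exclusive, and exhaustive propositional formulas. The *profile* of a state is the probability vector $(w(p_1),w(p_2),w(p_3))$. If $Y$ is a set of probability vectors defined by a Boolean combination of rational linear inequalities, let $[Y]$ be the depth-one formula saying that the profile is in $Y$. For a rational point $z$, write $[z]$ for $[\{z\}]$. Define
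$$
\begin{aligned}
g^1(\eta)&=(0.2+\eta,\ \ 0.2+\eta,\ \ 0.6-2\eta),\\
g^2(\eta)&=(0.7-2\eta,\ \ 0.2+\eta,\ \ 0.1+\eta),\\
g^3(\eta)&=(0.2+\eta/2,\ \ 0.7-3\eta/2,\ \ 0.1+\eta).
\end{aligned}
$$
Let $\ell_i=\{g^i(\eta):0<\eta<0.006\}$, and let
$$O=\{z:0.204<z_1<0.206,\ 0.34<z_2<0.36\},\qquad O'=\{z:z_3>0.95\}.$$
These five sets of probability vectors are disjoint; call their union $Z$. For $n\ge0$, put $\eta_n=2^{-n}/200$ and $E_n=[g^1(\eta_n)]$. Finally, let $y$ be the term
$$y=w(p_1\wedge E_0)-w(p_2\wedge E_0).$$

**Lemma 5.1:** *For every $n$, $\mathrm{MIL}^=$ proves*
$$Cert([Z])\Rightarrow w(p_1\wedge E_n)-w(p_2\wedge E_n)=y.$$

**Proof:** We reason in $\mathrm{MIL}^=$ under the hypothesis $Cert([Z])$. For a rational point $z$, let $d(z)$ be the vector of terms $d_i(z)=w(p_i\wedge[z])-z_iw([z])$. Its entries sum to $0$. Suppose that the points of $Z$ with $z_i=a$ are rational and finite in number. Then $\mathbf M(p_i,a,a)$ and (1) give
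$$\sum_{z\in Z,\ z_i=a}d_i(z)=0. \tag{4}$$

No other point of $Z$ shares the third coordinate of $g^1(\eta_n)$, the first coordinate of $g^2(\eta_n)$, or the second coordinate of $g^3(\eta_n)$. By (4), the corresponding entries of $d$ vanish. Furthermore:

- the points of $Z$ with $z_2=0.2+\eta_n$ are $g^1(\eta_n)$ and $g^2(\eta_n)$;
- those with $z_3=0.1+\eta_n$ are $g^2(\eta_n)$ and $g^3(\eta_n)$;
- those with $z_1=0.2+\eta_{n+1}$ are $g^3(\eta_n)$ and $g^1(\eta_{n+1})$.

The first two coordinates agree on $\ell_1$, so the difference in the statement is $d_1-d_2$ at $g^1(\eta_n)$. In particular, $d(g^1(\eta_0))=\frac y2(1,-1,0)$. If $d(g^1(\eta_n))=\frac y2(1,-1,0)$, then three applications of (4) give in turn
$$d(g^2(\eta_n))=\tfrac y2(0,1,-1),\quad d(g^3(\eta_n))=\tfrac y2(-1,0,1),\quad d(g^1(\eta_{n+1}))=\tfrac y2(1,-1,0).$$
The lemma follows by induction on $n$. ∎

We use $y$ as the unit in which to record the contents of a register. A *machine* has a finite set $Q$ of control states, including $q_0$ and $q_{\rm halt}$, and a set of *transitions* $(q,f,q')$. Here $q\ne q'$, $q\neq q_{\rm halt}$, and $f(x)=\alpha x+\beta$ has rational coefficients. There is at most one transition for each pair $(q,q')$. A *configuration* is a pair $(q,k)$ with $k\in\mathbb N=\{0,1,\dots\}$. Its *successors* are the pairs $(q',f(k))$ such that $(q,f,q')$ is a transition and $f(k)\in\mathbb N$.

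A machine is *orderly* if every configuration reachable from $(q_0,1)$ either has control state $q_{\rm halt}$ or has exactly one successor, and the resulting *run* repeats no configuration. It *halts* if the run reaches $q_{\rm halt}$. The next lemma uses the coding of Minsky [Min67] and Conway [Con72].

**Lemma 5.2:** *Given a deterministic two-counter program, we can compute an orderly machine that halts iff the program halts when started with empty counters.*

**Proof:** Represent counter values $m,n$ after $j$ steps by $k=2^m3^n5^j$. The residue $i$ of $k$ modulo $6$ determines which counters are zero. So a nonhalting instruction $q$ and a residue $i$ determine the next instruction $q'$ and a factor $\kappa\in\{1,2,3,\frac12,\frac13\}$ that performs the counter operation. Introduce a control state $q^i$ and the transitions
$$(q,\ (x-i)/6,\ q^i),\qquad (q^i,\ 5\kappa(6x+i),\ q').$$
Exactly one transition from $q$ yields an integer. The exponent of $5$ prevents repetitions. ∎

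Fix an orderly machine. Take a new primitive proposition $r_q$ for each $q\in Q$, and let $\rho_q$ be the term $1/8-w(r_q)$. We represent the configuration $(q,k)$ by the formula $\rho_q=ky$. Write $\mathit{Diag}$ for $[\ell_1]$, and let $\mathit{Act}_q$ ("$q$ is active") be
$$(\mathit{Diag}\vee\neg r_q)\ \wedge\ 0\le\rho_q\le w(\mathit{Diag}).$$
Let $\chi$ be the conjunction of the following formulas:

1. $Cert([Z])$;
2. $Cert\big(\mathit{Diag}\Rightarrow\bigwedge_q(r_q\equiv p_2)\big)$;
3. $y\ge0$;
4. $\mathit{Act}_q\Rightarrow\rho_{q'}=\alpha\rho_q+\beta y$, for each transition $(q,\alpha x+\beta,q')$;
5. $\neg\mathit{Act}_{q_{\rm halt}}$.

The formula associated with the machine is
$$\Phi\ =\ Cert(\chi)\wedge w(\rho_{q_0}=y)>0.$$
It has depth three.

**Proposition 5.3:** *If the machine halts, then $\mathrm{MIL}^=$ proves $\neg\Phi$.*

**Proof:** Fix a configuration $(q,k)$. Let $F=\bigvee_{n<k}E_n$ and
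$$\psi=(r_q\wedge\neg F)\vee(p_1\wedge F).$$
The $E_n$ are provably exclusive, and each implies $\mathit{Diag}$. By Lemma 5.1 and conjuncts 1–3, $\chi$ provably implies
$$w(\psi)=w(r_q)+ky\qquad\text{and}\qquad 0\le ky\le w(p_1\wedge F)\le w(\mathit{Diag}).$$
Thus, given $\chi$, the formulas $\rho_q=ky$ and $w(\psi)=1/8$ are equivalent. Also, $\neg\psi$ implies $\mathit{Diag}\vee\neg r_q$, so $\chi\wedge(\rho_q=ky)\wedge\neg\psi$ implies $\mathit{Act}_q$. From $\mathbf M(\psi,\frac18,\frac18)$ and (1) we obtain
$$Cert(\chi)\ \Rightarrow\ w\big((\rho_q=ky)\wedge\mathit{Act}_q\big)\ge\tfrac78\,w(\rho_q=ky). \tag{5}$$

If $(q',k')$ is a successor of $(q,k)$, then $\chi\wedge(\rho_q=ky)\wedge\mathit{Act}_q$ implies $\rho_{q'}=k'y$, by conjunct 4. By induction along the run, using (5) and (1), $\mathrm{MIL}^=$ proves
$$\Phi\Rightarrow w\big((\rho_q=ky)\wedge\mathit{Act}_q\big)>0$$
for every configuration $(q,k)$ in the run. For $q=q_{\rm halt}$, the conclusion contradicts $Cert(\chi)$, by conjunct 5. ∎

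## 6 Hiding miscalibration

For the converse we need $R$-Miller frames. The difficulty is that (2) must hold at every state and for every event, including events that have nothing to do with the machine. In this section we reduce that requirement to a system of equations on a prescribed set $H$ of states. Each state of $H$ will be very unlikely, and will be accompanied by a much likelier cluster of states with nearly the same beliefs.

Fix a grid $R$. A *seed* consists of a finite set $\Omega$ of *labels*, a finite nonempty set $H$ of labeled states with weights $h(u)>0$, and the following data for each $u\in H$:

- a set $\Omega_u\subseteq\Omega$ and a map $\sigma_u:\Omega\to\Omega_u$ that is the identity on $\Omega_u$;
- a strictly positive probability vector $z_u$ on $\Omega_u$;
- real vectors $v_u$ and $x_u$ on $\Omega_u$, each with sum $0$.

A set $B\subseteq\Omega$ is *$u$-visible* if it is a union of fibers of $\sigma_u$. These are the events whose probabilities at $u$ we shall prescribe. We treat vectors as signed measures, so that $z_u(B)$ is the sum of $z_u$ over $B\cap\Omega_u$. For any set $Y$ of labeled states, $Y_B$ denotes the members of $Y$ with label in $B$.

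The seed is *balanced* if three conditions hold.

**B1** $\ \bigcup_u\Omega_u=\Omega$.

**B2** If $B\subseteq\Omega_u$ and $z_u(B)\in R^\circ$, then $v_u(B)\ne0$.

**B3** For all $a\in R^\circ$, $B\subseteq\Omega$, and $A\subseteq H$, we have $h(A\cap G)=a\,h(G)$, where $G=G(a,B,A)$ is the set
$$\{u\in H:\ B\text{ is $u$-visible},\ \ z_u(B)=a,\ \ x_u(B)+h(A)-h(H_B)=0\}.$$

**Theorem 6.1:** *Given a balanced seed, there is a finite labeled set $S$, the disjoint union of $H$ and sets $C_u$ ($u\in H$) with labels in $\Omega_u$, with the following property. For every sufficiently small $\tau>0$, there is a positive $R$-Miller frame on $S$ such that, for all $u\in H$ and all $u$-visible $B$:*

*(a) $P_s(u)=\tau^3h(u)$ for all $s\in S$;*

*(b) $P_u(S_B)=z_u(B)+\tau^3x_u(B)$;*

*(c) $P_s(S_B)=z_u(B)\pm\tau v_u(B)$ for $s\in C_u$, with a sign depending only on $s$;*

*(d) $P_s(S\setminus C_u)=O(\tau^2)$ for $s\in C_u\cup\{u\}$.*

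**Proof:** We construct the clusters and the probability functions, and then check (2) separately for points of $R$ and for gaps.

*Step 1: the clusters.* Fix $u$. Let $C_u$ consist of two copies $C_u^+$ and $C_u^-$ of $\Omega_u$, labeled in the obvious way. Choose $\kappa\in(0,1)$ such that
$$\kappa z_u(B)+(1-\kappa)z_u(B')\notin R\quad\text{whenever }z_u(B)\ne z_u(B').$$
This excludes only finitely many values of $\kappa$. For small $\gamma>0$, define strictly positive probability functions
$$\mu_u^+=z_u+\gamma(1-\kappa)v_u\ \text{ on }C_u^+,\qquad \mu_u^-=z_u-\gamma\kappa v_u\ \text{ on }C_u^-,$$
and put $\mu_u=\kappa\mu_u^++(1-\kappa)\mu_u^-$. If $A$ meets the two copies in $B$ and $B'$ respectively, then
$$\mu_u(A)=\kappa z_u(B)+(1-\kappa)z_u(B')+\gamma\kappa(1-\kappa)\big(v_u(B)-v_u(B')\big).$$
For small $\gamma$, this can lie in $R$ only if $v_u(B)=v_u(B')$ and $z_u(B)=z_u(B')=\mu_u(A)$. By B2, we can therefore fix $\gamma$ so small that:

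(†) if $\mu_u(A)=c\in R^\circ$, then $\mu_u^+(A)$ and $\mu_u^-(A)$ lie in the two gaps adjacent to $c$, one in each.

Put $\nu_u=(\mu_u^+-\mu_u^-)/\gamma$. Then $\mu_u(S_B)=z_u(B)$ and $\nu_u(S_B)=v_u(B)$ for all $B$. Let $C=\bigcup_uC_u$. All these objects are now fixed. The constants in $O(\cdot)$ depend only on them, and we impose only finitely many smallness conditions on $\tau$.

*Step 2: the probability functions.* Let $s\in C_u\cup\{u\}$. Put $m_s=\mu_u\pm\tau\nu_u$ if $s\in C_u^\pm$, and $m_s=\mu_u$ if $s=u$. Start with the function that equals $\tau^3h$ on $H$, equals $\tau^2\mu_{u'}$ on $C_{u'}$ for $u'\ne u$, and equals $m_s$ on $C_u$.

For each $\omega\in\Omega_u$, adjust the value at the copy of $\omega$ in $C_u^+$ so that (b) or (c), as appropriate, holds for $B=\sigma_u^{-1}(\omega)$. The adjustments are $O(\tau^2)$. For small $\tau$, the result is a strictly positive probability function satisfying (a)–(d).

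Let $V_u$ be the space of signed measures on $C$ that give total mass $0$ to $C_B$ for every $u$-visible $B$. Adding a member of $V_u$ preserves (a)–(c). Unless $A\cap C=C_B$ for some $u$-visible $B$, the functional $\xi\mapsto\xi(A\cap C)$ is not identically zero on $V_u$. So by avoiding finitely many hyperplanes, we can add a member of $V_u$ with entries of absolute value at most $\tau^3$ and obtain a function $P_s$ such that:

(‡) if $P_s(A)\in R$, then $A\cap C=C_B$ for some $u$-visible $B$.

Positivity and (d) are preserved. For all $s$, $A$, and $u'$, we have
$$P_s(A)=m_s(A)+O(\tau^2),\qquad P_s(C_{u'})\ge\tau^2/2,\qquad P_s(A\mid C_{u'})=\mu_{u'}(A)+O(\tau). \tag{6}$$

*Step 3: points of $R$.* Fix $A\subseteq S$ and $a\in R$, and let $G=\{t:P_t(A)=a\}$. We claim that $P_s(A\cap G)=aP_s(G)$ for every $s$. For $a\in\{0,1\}$, this follows from positivity. So let $a\in R^\circ$, and suppose that $G\neq\emptyset$.

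For $t\in C_u^\pm$, we have $P_t(A)=\mu_u(A)\pm\tau\nu_u(A)+O(\tau^2)$. If $\mu_u(A)=a$, then $\nu_u(A)\ne0$ by (†). Whether or not $\mu_u(A)=a$, it follows that $P_t(A)\ne a$ for small $\tau$. Hence $G\subseteq H$.

By (‡), $A\cap C=C_B$ for some $B$. This $B$ is unique by B1, so it is $u$-visible for every $u\in G$. Whenever $B$ is $u$-visible, (a) and (b) give
$$P_u(A)=z_u(B)+\tau^3\big(x_u(B)+h(A\cap H)-h(H_B)\big).$$
For small $\tau$, therefore, $G=G(a,B,A\cap H)$. The claim follows from B3 and (a).

*Step 4: gaps.* Fix $A\subseteq S$ and a gap $(a,b)$, and let $G=\{t:a<P_t(A)<b\}$. We claim that $P_s(A\cap G)\ge aP_s(G)$ for every $s$. We may assume that $a>0$.

Suppose that $G$ meets $C_u\cup\{u\}$. For small $\tau$, (6) forces $a\le\mu_u(A)\le b$. We determine the set $K=G\cap C_u$ in each of three cases.

- If $a<\mu_u(A)<b$, then $K=C_u$.
- If $\mu_u(A)=b=1$, then $A\ne S$, since $G$ is nonempty. By positivity $P_t(A)<1$ for all $t$, so again $K=C_u$.
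- Otherwise $\mu_u(A)=c$ for some $c\in\{a,b\}\cap R^\circ$. For $t\in C_u^\pm$, the difference $P_t(A)-c$ is $O(\tau)$ and has the sign of $\mu_u^\pm(A)-c$. By (†), $K$ is the one copy $C_u^\pm$ for which $\mu_u^\pm(A)\in(a,b)$.

In every case, $\mu_u(A\cap K)-a\mu_u(K)$ is a positive number independent of $\tau$. The contribution of $C_u\cup\{u\}$ to $P_s(A\cap G)-aP_s(G)$ is at least
$$P_s(C_u)\big(\mu_u(A\cap K)-a\mu_u(K)-O(\tau)\big)-\tau^3h(u),$$
which is positive for small $\tau$, by (6). Summing over $u$ proves the claim. Applying the claim to $S\setminus A$ and the gap $(1-b,1-a)$ gives $P_s(A\cap G)\le bP_s(G)$ as well.

Every closed interval with endpoints in $R$ is a disjoint union of points of $R$ and gaps. Adding the conclusions of Steps 3 and 4 gives (2). ∎

## 7 The undecidability theorem

We return to the orderly machine and the formula $\Phi$ of Section 5.

**Proposition 7.1:** *Let $R$ be a grid, and let $m\ge1$ satisfy $0.2+\eta_m\notin R$. If the register exceeds $m$ at some point in the run, then $\Phi$ is valid in a structure based on a finite positive $R$-Miller frame.*

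**Proof:** Write the run as $(q_0,k_0),(q_1,k_1),\dots$, and let $J$ be least with $k_J>m$. Since $k_0=1$, we have $J\ge1$. We build a seed with two kinds of states, one for the counting device and one for the run.

*Labels.* Let $\Omega$ be the disjoint union of $\{1,2,3\}$ and the power set $2^Q$. A label $i\in\{1,2,3\}$ makes $p_i$ true; it makes every $r_q$ true if $i=2$, and every $r_q$ false otherwise. A label $X\subseteq Q$ makes $p_3$ true, and makes $r_q$ true iff $q\in X$. Let $B_q$ be the set of labels that make $r_q$ true.

*Counting states.* Choose a rational point $g^*\in O$ with first coordinate $0.2+\eta_0$ and third coordinate outside $R$. Let
$$\Gamma=\{g^*\}\cup\{g^i(\eta_n):1\le i\le3,\ 0\le n<m\}.$$
Associate two vectors with each $g\in\Gamma$:

| $g$ | $e(g)$ | $v(g)$ |
|---|---|---|
| $g^1(\eta_n)$ | $\frac12(1,-1,0)$ | $(1,1,-2)$ |
| $g^2(\eta_n)$ | $\frac12(0,1,-1)$ | $(-2,1,1)$ |
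| $g^3(\eta_n)$ or $g^*$ | $\frac12(-1,0,1)$ | $(\frac12,-\frac32,1)$ |

The nonzero entries of the vectors $e(g)$ cancel in pairs as in Lemma 5.1, with $e_1(g^*)$ cancelling $e_1(g^1(\eta_0))$. Only $e_3(g^*)$ and $e_1(g^3(\eta_{m-1}))$ are left over, and the corresponding coordinates lie outside $R$. Thus
$$\sum_{g\in\Gamma,\ g_i=a}e_i(g)=0\qquad(a\in R,\ 1\le i\le3). \tag{7}$$

For each $g\in\Gamma$ and $i\in\{1,2,3\}$, there is a counting state $u=(g,i)$. It has label $i$ and weight $W_gg_i+e_i(g)$, where $W_g$ is chosen below. We take $\Omega_u=\{1,2,3\}$, let $\sigma_u$ send all other labels to $3$, and put $z_u=g$, $v_u=v(g)$, and $x_u=0$.

*Run states.* There are run states $u_{-1},u_0,\dots,u_{J-1}$, where $u_j$ has weight $7^jW$. The label of $u_{-1}$ is $Q$, and the label of $u_j$ for $j\ge0$ is $Q\setminus\{q_j\}$. For each run state $u$, we take $\Omega_u=2^Q$, with $\sigma_u(2)=Q$ and $\sigma_u(1)=\sigma_u(3)=\emptyset$.

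Choose a strictly positive probability vector $z_u$ with $z_u(B_q)=1/8$ for all $q$, such that the only subsets of $2^Q$ with measure in $R^\circ$ are the sets $B_q\cap2^Q$ and their complements. A generic perturbation of the product measure, keeping its marginals fixed, has this property. Indeed, the measure of a set is unaffected by all such perturbations only if its indicator is an affine function of the bits "$q\in X$," and a $\{0,1\}$-valued affine function depends on at most one bit.

Define rational numbers $\mathit{val}_j(q)$ as follows. Put $\mathit{val}_{-1}(q_0)=1$. For $j\ge0$, put $\mathit{val}_j(q_j)=k_j$, and put $\mathit{val}_j(q')=f(k_j)$ for each transition $(q_j,f,q')$. All remaining values are $-1$. The bits and the constant function are linearly independent, so we can choose vectors of sum $0$ with
$$v_{u_j}(B_q)=1,\qquad x_{u_j}(B_q)=-\mathit{val}_j(q)\qquad\text{for all }q.$$

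Finally, choose $W$ and the $W_g$ so that all weights are positive and so that these numbers, together with $1$, are linearly independent over the rationals.

*The seed is balanced.* Conditions B1 and B2 are immediate. For B3, suppose that $G=G(a,B,A)$ is nonempty, and put $\Delta=h(A)-h(H_B)$.

Only $\emptyset$ and $\Omega$ are visible to both kinds of state. Since $0<a<1$, the set $B$ is neither of these, so all members of $G$ are of the same kind. Replacing $(a,B,A)$ by $(1-a,\Omega\setminus B,H\setminus A)$ changes neither $G$ nor the equation to be proved. We may therefore assume that $B\cap\{1,2,3\}$ is a singleton $\{i\}$ and, if $G$ consists of run states, that $B=B_q$ for some $q$.

For $u\in G$ we have $\Delta=-x_u(B)$, which is rational. Hence the coefficients of $W$ and of each $W_g$ in $\Delta$ vanish. Distinct sets of powers of $7$ have distinct sums, so $A$ and $H_B$ contain the same run states. Also, for each $g$, the coordinates of $g$ indexed by $A_g=\{l:(g,l)\in A\}$ sum to $g_i$. The subset sums of each $g\in\Gamma$ are distinct, except that the first two coordinates can be exchanged when $g\in\ell_1$. So $A_g=\{i\}$, except possibly at some number $k\le m$ of points of $\ell_1$, where $1$ and $2$ are exchanged. Consequently $\Delta=k$ if $i=2$, $\Delta=-k$ if $i=1$, and $k=0$ if $i=3$.

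Suppose that $G$ consists of counting states. Then $\Delta=0$, so $k=0$ and $A=H_B$. The set $G$ consists of all $(g,l)$ with $g_i=a$. The three states over $g$ have total weight $W_g$, so
$$h(A\cap G)-a\,h(G)=\sum_{g_i=a}\big(W_ga+e_i(g)-aW_g\big)=0,$$
by (7).

Suppose that $G$ consists of run states. Then $a=1/8$, $i=2$, and $G=\{u_j:\mathit{val}_j(q)=k\}$. Since $k\in\mathbb N$ and the machine is orderly, $\mathit{val}_j(q)=k$ holds exactly when $(q,k)$ is configuration number $j$ or $j+1$ of the run. Thus $(q,k)=(q_j,k_j)$ for a unique $j$ with $0\le j\le J$. As $k\le m<k_J$, we have $j<J$, and so $G=\{u_{j-1},u_j\}$. The label of $u_{j-1}$ contains $q$, and that of $u_j$ does not. Therefore
$$h(A\cap G)=7^{j-1}W=h(G)/8.$$
This proves B3.

*The formula holds.* Apply Theorem 6.1 with $\tau$ small, and give each state the truth assignment of its label.

A counting state $(g,i)$ has profile $g$. The states of its cluster have profiles $g\pm\tau v(g)$, which lie in the same one of $\ell_1,\ell_2,\ell_3,O$ as $g$ and do not belong to $\Gamma$. By (d), run states and their clusters have profiles in $O'$. So $[Z]$ holds everywhere. The formula $\mathit{Diag}$ holds only at states with labels in $\{1,2,3\}$, where $r_q\equiv p_2$. The formula $E_0$ holds exactly at the three counting states over $g^1(\eta_0)$, so (a) gives $y=\tau^3$ at every state. Conjuncts 1–3 of $\chi$ therefore hold everywhere.

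For conjuncts 4 and 5, we check where a control state can be active.

- At counting states and in their clusters, $w(r_q)\ge w(p_2)>0.2$. So $\rho_q<0$, and no $q$ is active.
- In the clusters of run states, $|\rho_q|=\tau$ by (c), whereas $w(\mathit{Diag})=O(\tau^2)$ by (d). Again no $q$ is active.
- At $u_j$, the formula $\mathit{Diag}$ is false, so $q$ can be active only if $j\ge0$ and $q=q_j$. This is not $q_{\rm halt}$, since $j<J$. By (b), $\rho_q=\mathit{val}_j(q)\,y$ for every $q$, so the equations for the transitions from $q_j$ hold.

Thus $\chi$ holds everywhere. Finally, $\rho_{q_0}=y$ holds at $u_{-1}$, which has positive probability from every state. Hence $\Phi$ holds everywhere. ∎

**Theorem 7.2:** *Let $X$ be any set of formulas that contains all theorems of $\mathrm{MIL}^=$ and consists of theorems of $\mathrm{MIL}^+$. Then the halting problem is many-one reducible to membership in $X$, using only formulas of depth three.*

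**Proof:** Halting of two-counter programs on empty counters is r.e.-complete [Min67]. Given a program, form the machine of Lemma 5.2 and its formula $\Phi$. If the machine halts, then $\neg\Phi\in X$ by Proposition 5.3.

Suppose that it does not halt. Since no configuration repeats, the register is unbounded. For any grid $R$, we can choose $m\ge1$ with $0.2+\eta_m\notin R$, and Proposition 7.1 gives a positive $R$-Miller frame in which $\neg\Phi$ is not valid. By Lemma 2.1, $\mathrm{MIL}^+$ does not prove $\neg\Phi$, so $\neg\Phi\notin X$. ∎

**Corollary 7.3:** *Provability is r.e.-complete for $\mathrm{MIL}$, for $\mathrm{MIL}^=$, and for their extensions by any subset of **T**, **4**, and **5**.*

In particular, this applies to Miller's principle combined with the KD45 axioms for certainty. By the remark after Theorem 3.1, the frames of that system are exactly the uniform frames.

## 8 Extensions

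With positive introspection for certainty, we can save one level of nesting.

**Theorem 8.1:** *If $X$ contains all theorems of $\mathrm{MIL}^=$ extended by **4**, and consists of theorems of $\mathrm{MIL}^+$, then membership in $X$ is undecidable for formulas of depth two.*

**Proof:** Take new primitive propositions $\mathit{diag}$ and $\mathit{first}$. Let $\chi_1$ be
$$[Z]\wedge(\mathit{diag}\equiv\mathit{Diag})\wedge(\mathit{first}\equiv E_0)\wedge\Big(\mathit{Diag}\Rightarrow\bigwedge_q(r_q\equiv p_2)\Big).$$
Obtain $y'$ from $y$, and $\chi_2$ from conjuncts 3–5 of $\chi$, by replacing $\mathit{Diag}$ and $E_0$ with $\mathit{diag}$ and $\mathit{first}$. Then
$$\Phi'=Cert(\chi_1\wedge\chi_2)\wedge w(\rho_{q_0}=y')>0$$
has depth two.

The formula $Cert(\chi_1)$ provably implies conjuncts 1 and 2 of $\chi$, as well as $y=y'$ and $w(\mathit{diag})=w(\mathit{Diag})$. By **4**, $\Phi'$ implies $Cert(Cert(\chi_1))$, and hence $\Phi$. So $\neg\Phi'\in X$ if the machine halts. In the structures of Proposition 7.1, we can make $\Phi'$ true by interpreting the new propositions as $\mathit{Diag}$ and $E_0$. So $\neg\Phi'\notin X$ if the machine does not halt. ∎

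We can also say something about the instances of the principle that a proof must use.

**Theorem 8.2:** *There is no computable function $b$ such that every theorem $\varphi$ of $\mathrm{MIL}^=$ has a proof in $\mathrm{MIL}^+$ whose endpoints all have denominator at most $b(\varphi)$.*

**Proof:** Suppose that the register of a halting orderly machine exceeds $m\ge1$. By Proposition 7.1 and Lemma 2.1, every proof of $\neg\Phi$ in $\mathrm{MIL}^+$ uses the endpoint $0.2+\eta_m$ or the endpoint $0.8-\eta_m$. Both have denominator $200\cdot2^m$ in lowest terms. So $b$ would give a computable bound on the register in a halting run. Since configurations do not repeat, it would also bound the length of the run, and we could decide the halting problem. ∎

## 9 Conclusions

Miller's principle behaves very differently as a condition on structures and as an axiom. The countable real-valued structures that satisfy it have a coNP-complete logic. As an axiom, it yields only KDU for certainty, and in the language of linear inequalities its consequences are undecidable. The undecidability survives the addition of all the S5 axioms for certainty.

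Our argument leaves two natural cases open. The first is provability in $\mathrm{MIL}$ itself for formulas of depth two. The second is Gaifman's stronger principle [Gai86], which allows us to condition on further statements of the form $w(\psi)\in I$. That principle proves $d(z)=0$ for every rational profile $z$, so our unit $y$ vanishes. We do not know whether provability from it is decidable.
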